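# Logspace Equivalence of Linear Programming and Sparse Recovery under the Nullspace Property

Claude

*Autonomous unpublished manuscript*

We prove that Basis Pursuit is P-complete under logspace reductions even if the matrix is promised to have the nullspace property of order $k$, with any fixed positive constant, and the solution has at most $k^\delta$ nonzero entries, for any fixed $\delta>0$. Thus, every rational linear program becomes a sparse recovery problem of polynomial size, with a matrix that depends only on the encoding length of the program. The signals involved have exponentially decaying entries. Under polylogarithmic-space reductions of quasi-polynomial size, hardness also holds for 0/1 signals, and hence for recovery to constant accuracy.

## 1 Introduction

Tillmann [1] showed that the Basis Pursuit problem

$$\min \|x\|_1\quad\text{s.t.}\quad Ax=b \tag{P$_1$}$$

is polynomially equivalent to linear programming. His instances carry no guarantee of sparsity or recoverability, and he leaves open what a sparse solution would say about the original linear program (LP). Yet compressed sensing uses (P$_1$) precisely when such guarantees hold. Are these instances still as expressive as general LPs?

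Let $\|v\|_{[k]}$ be the sum of the $k$ largest absolute values of entries of $v$. A matrix $A\in\mathbb R^{m\times n}$ has the *nullspace property* NSP$(k,\rho)$ if

$$\|v\|_{[k]}\le\rho\,\|v\|_1\qquad\text{for all }v\in\ker A. \tag{1}$$

Basis Pursuit recovers every $k$-sparse vector if and only if (1) holds for some $\rho<1/2$, cf. [2]. Since all problems in question are solvable in polynomial time, we compare them by logspace reductions. These preserve membership in NC, the class of problems solvable in polylogarithmic time by polynomially many processors.

We show that recovering a very sparse vector under (1) is logspace equivalent to general linear programming (Theorem 2.1 and Corollary 2.3). In particular, exact sparse recovery under the nullspace property is in NC if and only if P = NC.

If we allow quasi-polynomial size, the signal can even be taken binary (Theorem 2.2). By contrast, under the restricted isometry property (RIP) with a small constant, $\mathcal O(\log n)$ steps of iterative hard thresholding determine a binary signal [3]. So the two standard recovery conditions differ in their parallel complexity, unless all of P is decidable in polylogarithmic space.

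### 1.1 Related Work

Linear programming is P-complete [4, 5]. Neither this result nor the reduction in [1] provides instances satisfying (1). Computing the best constant in (1) is NP-hard [6], but that concerns checking the promise, not recovery when it holds. Under the promise, restarted first-order methods [7] and iteratively reweighted least squares [8] converge linearly. We know of no published P-hardness result under a uniform recovery guarantee.

Our construction uses several known ideas. The link between lossless expanders and (1) is due to Berinde et al. [9], and Lemma 1.1 adapts their Lemmas 9 and 16. Lemma 1.2 is a variant of the expanders of Guruswami, Umans and Vadhan [10]. Cheraghchi [11] made these linear over the prime field, whereas we need linearity over a very large field. Its proof counts zeros of a determinant, as in [12]. Our circuit encoding is modeled on sum-check protocols [13, 14] and on fingerprints for memory checking [15]. To reach polynomial size, we compose an outer with an inner construction, in the spirit of [16]. The inner one consists of locally consistent marginals as in [17], here with signs.

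### 1.2 Notation & Preliminaries

We write $[n]:=\{1,\dots,n\}$. Expectations refer to uniform distributions. For a map $\pi$ on a finite set $\Omega$ and $\mu\in\mathbb R^\Omega$, the *marginal* $\pi_*\mu$ is obtained by summing $\mu$ over the fibers of $\pi$. This operation maps unit vectors to unit vectors and does not increase $\|\cdot\|_1$. It preserves the norm $\|\cdot\|_{[k]}$ if $\pi$ is injective. Define the *defect*

$$\operatorname{def}(\mu,\pi):=\min_\iota\|\mu-\iota_*\pi_*\mu\|_{[k]},$$

where $\iota:\pi(\Omega)\to\Omega$ ranges over the right inverses of $\pi$. Then

$$\big|\,\|\mu\|_{[k]}-\|\pi_*\mu\|_{[k]}\big|\le\operatorname{def}(\mu,\pi). \tag{2}$$

Throughout, $h$ is an odd prime, $q:=h^2$, and $u\ge2$ is a power of two. Fix a nonsquare $\alpha\in\mathbb F_q$. Since $q\equiv1 \pmod 4$, all binomials $t^{2^i}-\alpha$ are irreducible [18, Theorem 3.75]. We work in the field $F:=\mathbb F_q[t]/(t^u-\alpha)$ and view its elements as polynomials of degree less than $u$.

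A family $(\pi_y)_y$ of maps on $\Omega$ is *$\varepsilon$-lossless* if $\mathbb E_y|\pi_y(H)|\ge(1-\varepsilon)|H|$ for all $H\subseteq\Omega$ with $|H|\le|F|$.

**Lemma 1.1** *Let $(\pi_y)_y$ be $\varepsilon$-lossless.*

*(a) Let $f\ge0$ be weights on a set $H\subseteq\Omega$ with $|H|\le|F|$. There are sets $S_y\subseteq H$ such that $\pi_y$ is injective on $S_y$ and $\mathbb E_yf(H\setminus S_y)\le\varepsilon f(H)$.*

*(b) Applying $\pi_y$ to each coordinate of $\Omega^r$ gives an $r\varepsilon$-lossless family.*

*(c) If $k\le\varepsilon|F|$, then $\mathbb E_y\operatorname{def}(\mu,\pi_y)\le5\varepsilon\|\mu\|_1$ for all $\mu\in\mathbb R^\Omega$.*

P r o o f. (a) Order $H$ by decreasing weight, and let $S_y$ contain the first element of $H$ in each fiber. An initial segment $H'$ has $|H'|-|\pi_y(H')|$ elements outside $S_y$, which is at most $\varepsilon|H'|$ on average. The claim follows because $f$ is a nonnegative combination of indicators of initial segments.

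(b) Given a set of at most $|F|$ points, apply (a) to each coordinate, weighting values by their multiplicities. Discard all points with some coordinate outside the respective set $S_y$. The rest are mapped injectively.

(c) Sort $\Omega$ by decreasing $|\mu|$ and cut it into consecutive sets $H_0,H_1,\dots$ of size $|F|$, the last possibly smaller. Apply (a) to $|\mu|$ on $H_0$, and choose a right inverse $\iota$ whose image contains $S_y$. The part of $\mu$ on $S_y$ contributes nothing to the defect. The part on $H_0\setminus S_y$ contributes at most $2\varepsilon\|\mu\|_1$ on average.

The remaining part $\mu'$ has $\|\mu'\|_{[k]}\le k\|\mu\|_1/|F|\le\varepsilon\|\mu\|_1$. Any $k$ fibers contain at most $k+|H_i|-|\pi_y(H_i)|$ elements of $H_i$, and this bound has mean at most $2\varepsilon|F|$. For $i\ge1$, the entries on $H_i$ are at most $\|\mu_{H_{i-1}}\|_1/|F|$ in absolute value. Summing over $i$ gives $\mathbb E_y\|(\pi_y)_*\mu'\|_{[k]}\le2\varepsilon\|\mu\|_1$. □

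**Lemma 1.2** *For every $D$, there are $F$-linear maps $C_y:F^D\to F^2$, $y\in\mathbb F_q$, such that $(C_y+\psi)_y$ is $(4u^2D/h)$-lossless for every fixed map $\psi=(\psi_0,\psi_1):F^D\to F^2$.*

P r o o f. By padding with zeros, it suffices to prove the bound $2u^2D/h$ when $D$ is a power of two. Identify $F^D$ with the field $K:=F(\theta)$, where $\theta^D=t$. The minimal polynomial of $\theta$ over $\mathbb F_q$ is $E(Y):=Y^{uD}-\alpha$. For $0\le i<2u$, define $\theta_i\in K$ by $\theta_i^{h^i}=\theta$. For $\xi\in K$ and $\nu\in\{0,1\}$, put

$$R_{\nu,\xi}(Y):=\sum_{i\equiv\nu\ (2)}\ \sum_{\sigma\in\operatorname{Gal}(K/F)}\frac{\sigma(\xi)}{Y-\sigma(\theta_i)}\in F(Y),\qquad C_y(\xi):=\big(R_{0,\xi}(y),\,R_{1,\xi}(y^h)\big). \tag{3}$$

The elements $\sigma(\theta_i)$ in this sum are the $uD$ conjugates of $\theta_\nu$ over $\mathbb F_q$, each occurring once. None lies in $\mathbb F_q$, so $C_y$ is well defined. It is clearly $F$-linear.

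For $i\equiv\nu\pmod2$, let $R^{(i)}_\xi$ arise from $R_{\nu,\xi}+\psi_\nu(\xi)$ by raising all coefficients to the power $h^i$. Its poles are simple roots of $E$, and its residue at $\theta$ is $\xi^{h^i}$. Hence, $G_{i,\xi}:=E\,R^{(i)}_\xi/E'(\theta)$ is a polynomial of degree at most $uD$ with $G_{i,\xi}(\theta)=\xi^{h^i}$. For $y\in\mathbb F_q$, we have $y^{h^{\nu+i}}=y$, and thus

$$R^{(i)}_\xi(y)=\big(R_{\nu,\xi}(y^{h^\nu})+\psi_\nu(\xi)\big)^{h^i}.$$

So $G_{i,\xi}(y)$ depends on $\xi$ only through $(C_y+\psi)(\xi)$.

Let $H\subseteq K$ with $|H|\le|F|=h^{2u}$. Form the square matrix with rows $0\le r<|H|$, columns $\xi\in H$, and entries $\prod_iG_{i,\xi}^{r_i}$, where $r=\sum_ir_ih^i$ in base $h$. Its determinant has degree at most $2u^2Dh|H|$. It is nonzero, since $Y=\theta$ gives the Vandermonde matrix $(\xi^r)$.

At $Y=y$, columns with the same image under $C_y+\psi$ coincide. Subtracting such columns shows that the determinant vanishes at $y$ to order at least $|H|-|(C_y+\psi)(H)|$. Summing over $y$ and dividing by $q=h^2$ proves the claim. □

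## 2 The Reduction

We consider a circuit with wires $1,\dots,N$ carrying values $V(1),\dots,V(N)\in\{0,1\}$. The first $N_0<N$ wires are inputs. Every other wire $\tau$ is a NAND gate, i.e., $V(\tau)=1-V(\tau')V(\tau'')$ for given $\tau',\tau''<\tau$. Deciding whether $V(N)=1$ is P-complete [5]. By adding dummy gates, we may assume that $N$ is sufficiently large.

**Theorem 2.1** *Fix $\rho\in(0,1/2)$ and $\delta\in(0,1)$. In space $\mathcal O(\log N)$, one can compute from the circuit an integer $k$ and an integer matrix $A$, and from the circuit and its input a 0/1 vector $b$, such that:*

1. *The dimensions and entries of $A$ are bounded by $N^{\mathcal O(1)}$, and $A$ satisfies* NSP$(k,\rho)$.
2. *The unique solution $x^*$ of* (P$_1$) *has at most $k^\delta$ nonzero entries.*
3. *We have $x_n^*\ne0$ if and only if $V(N)=1$. All gate values can be read off from the support of $x^*$ within the same space bound.*

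**Theorem 2.2** *If the space bound is relaxed to $(\log N)^{\mathcal O(1)}$ and the dimension bound to $2^{\mathcal O(\log^2N)}$, then Theorem 2.1 holds with $A\in\{0,\pm1\}^{m\times n}$ and $x^*\in\{0,1\}^n$.*

**Corollary 2.3** *Fix $\rho$ and $\delta$ as above, and consider* (P$_1$) *with rational data under the promise that* NSP$(k,\rho)$ *holds and the solution is $k^\delta$-sparse.*

1. *Deciding whether $x_n^*\ne0$ is P-complete under logspace reductions. Exact recovery is in NC if and only if* P = NC.
2. *Every rational LP can be transformed in logspace into such an instance, whose matrix depends only on the encoding length of the LP. From the support of $x^*$, one obtains in logspace an optimal LP solution, or learns that the LP is infeasible or unbounded.*
3. *Unless all of P is decidable in polylogarithmic space, no polylogarithmic-space algorithm approximates $x^*$ with $\ell_\infty$-error below $1/2$, even for 0/1 solutions and $0/\pm1$ matrices.*

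P r o o f. Part 1 follows from Theorem 2.1 because (P$_1$) is an LP. For part 2, apply the theorem to the logspace-uniform circuits of a polynomial-time LP algorithm. Part 3 follows from Theorem 2.2, since $\log n=\mathcal O(\log^2N)$. □

### 2.1 Encoding the Circuit

We first turn the computation into a chain of relations between short fingerprints. Fix a base $d\ge2$, let $j:=\lceil\log_d(N+1)\rceil$, and write each wire number $r$ with digits $r_1,\dots,r_j\in\{0,\dots,d-1\}$. Take Lemma 1.2 with $D=7d$. Splitting $\xi\in F^{7d}$ into rows $\xi^0,\dots,\xi^{d-1}\in F^7$, write $C_y(\xi)=\sum_c\xi^cC_y[c]$ with $C_y[c]\in F^{7\times2}$.

To each pair $(y,\beta)\in\mathcal S:=\mathbb F_q^2$ and each digit $c$, we assign a $7\times7$ matrix. Start with $C_y[c]$ in columns 5 and 6 and zeros elsewhere. Then proceed in one of two ways:

* *Variant I* (for Theorem 2.1): put $(\beta^{7c+1},\dots,\beta^{7c+7})^\top$ in column 7.
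* *Variant II* (for Theorem 2.2): add $C_\beta[c]^\top$ to rows 1 and 2.

For a gate $\tau$, $s\in\mathcal S^j$ and $i\in[j]$, let $B^\tau_i(c)$ be the matrix assigned to $s_i$ and $c$, with entry $(3,3)$ set to 1 if $c=\tau'_i$ and entry $(4,4)$ set to 1 if $c=\tau''_i$. For $\tau=N_0$, leave these entries zero. The dependence on $s$ is suppressed. Write

$$B^\tau_{i..i'}(r):=B_i^\tau(r_i)\cdots B^\tau_{i'}(r_{i'}),$$

an empty product being the identity $I$. All factors are block upper triangular for the partition $\{1,2\},\{3\},\{4\},\{5,6,7\}$. Hence, for a gate $\tau$, entries $(3,3)$ and $(4,4)$ of $B^\tau_{1..j}(r)$ are the indicators of $r=\tau'$ and $r=\tau''$.

For each gate $\tau$ and $0\le i\le j$, define the fingerprint

$$Q^\tau_i(s):=\sum_{r<\tau}V(r)\,B^{\tau-1}_{1..i}(r)\otimes B^\tau_{i+1..j}(r)\ \in\ \mathcal Q:=F^{49\times49}.$$

The diagonal entries of $Q_0^\tau(s)$ with indices $(1,3)$ and $(1,4)$ are $V(\tau')$ and $V(\tau'')$. For any $Q\in\mathcal Q$, let $\operatorname{gate}(Q)$ be 1 minus the product of these two entries. Then $\operatorname{gate}(Q^\tau_0(s))=V(\tau)$. Consequently, $Q^{\tau+1}_j(s)$ arises from $Q^\tau_0(s)$ by applying

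$$Q\mapsto Q+\operatorname{gate}(Q)\,I\otimes B^\tau_{1..j}(\tau) \tag{4}$$

and exchanging the tensor factors. The map (4) is a bijection of $\mathcal Q$, because it leaves the two entries read by $\operatorname{gate}$ unchanged.

We number the pairs $(\tau,i)$ with $i\in[j]$ by *levels* $\ell:=(\tau-N_0)j-i+1\in[J]$, where $J:=(N-N_0)j$. Let $\mathcal W:=\mathcal Q^d$, and let $W_\ell(s)\in\mathcal W$ have the components

$$W_\ell(s)_c:=\sum_{r<\tau,\ r_i=c}V(r)\,B^{\tau-1}_{1..i-1}(r)\otimes B^\tau_{i+1..j}(r).$$

This does not depend on $s_i$. The linear maps

$$\operatorname{in}_{\ell,s}(W):=\sum_cW_c\big(B^{\tau-1}_i(c)\otimes I\big),\qquad\operatorname{out}_{\ell,s}(W):=\sum_c\big(I\otimes B_i^\tau(c)\big)W_c$$

depend on $s$ only through $s_i$. They send $W_\ell(s)$ to $Q^\tau_i(s)$ and $Q^\tau_{i-1}(s)$, respectively. Therefore,

$$\operatorname{in}_{\ell,s}(W_\ell(s))=\operatorname{up}_{\ell,s}\big(\operatorname{out}_{\ell-1,s}(W_{\ell-1}(s))\big)\qquad(\ell\ge2), \tag{5}$$

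where $\operatorname{up}_{\ell,s}$ is the identity if $i<j$, and the above bijection for gate $\tau-1$ if $i=j$. At level 1, the left-hand side equals $Q^{N_0+1}_j(s)$, which involves only input bits. None of the maps depends on the input.

Both $\operatorname{in}_{\ell,s}$ and $\operatorname{out}_{\ell,s}$ act separately on $7^3$ groups $\xi$ of $7d$ entries of $W$. Put

$$\varepsilon:=10^4u^2d/h\ \ge\ 7^3\cdot4u^2\cdot7d/h. \tag{6}$$

Lemmas 1.2 and 1.1(b) yield the following, where $s_i=(y,\beta)$.

**(I)** In Variant I, $\operatorname{in}_{\ell,s}(W)$ contains $C_y(\xi)$ and $\sum_{l=1}^{7d}\beta^l\xi_l$ for every group $\xi$. The maps $\kappa_y(W):=(C_y(\xi))_\xi$ form an $\varepsilon$-lossless family.

**(II)** In Variant II, both $\operatorname{in}_{\ell,s}$ and $\operatorname{out}_{\ell,s}$ form $\varepsilon$-lossless families as $s_i$ varies. Indeed, on each group, the former contains $C_y+\psi$ with $\psi$ independent of $y$, and the latter contains $C_\beta+\psi'$ with $\psi'$ independent of $\beta$.

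P r o o f of Theorem 2.2. Use Variant II with $d=2$ and a prime $h\in[N^2,2N^2]$. Let $T:=Jq^{2j-2}+1$ and $k:=T^{\lceil1/\delta\rceil}$. Choose $u$ minimal with $|F|\ge kh$. Then $u=\mathcal O(\log N)$, $k\le\varepsilon|F|$, and $J\varepsilon=o(1)$.

Introduce blocks of variables $x_{\ell,s}\in\mathbb R^{\mathcal W}$. At the level of $(\tau,i)$, use the same block for all $s$ that differ only in $s_i$. Each level then has $q^{2j-2}$ blocks. For all $\ell\ge2$ and $s$, impose

$$(\operatorname{in}_{\ell,s})_*x_{\ell,s}=(\operatorname{up}_{\ell,s}\circ\operatorname{out}_{\ell-1,s})_*x_{\ell-1,s}.$$

For $\ell=1$, the right-hand side is the unit vector at $Q_j^{N_0+1}(s)$. Add one last variable $x_n$. For every $s$, require it to equal the sum of $(\operatorname{out}_{J,s})_*x_{J,s}$ over $\{Q:\operatorname{gate}(Q)=1\}$.

By (5), the unit vectors at $W_\ell(s)$, together with $x_n=V(N)$, form a $T$-sparse 0/1 solution. Its support reveals every $Q_0^\tau(s)$, and hence all gate values.

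Let $v\in\ker A$, and put $a_\ell:=\mathbb E_s\|v_{\ell,s}\|_{[k]}$, $M_\ell:=\mathbb E_s\|v_{\ell,s}\|_1$ and $a_0:=M_0:=0$. Apply (2), (II) and Lemma 1.1(c) to both sides of the equations. As $\operatorname{up}_{\ell,s}$ is bijective, we obtain

$$a_\ell\le a_{\ell-1}+5\varepsilon(M_\ell+M_{\ell-1}).$$

Thus, $\sum_\ell a_\ell\le10J\varepsilon\sum_\ell M_\ell$. Moreover, $|v_n|$ is at most the $\ell_1$-norm of each block of level $J$. Hence,

$$\|v\|_{[k]}\le\big(10J\varepsilon+q^{2-2j}\big)\|v\|_1\le\rho\|v\|_1.$$

In particular, the sparse solution is the unique minimizer.

The dimensions are $2^{\mathcal O(\log^2N)}$. We find $h$ and $\alpha$ by exhaustive search. Each entry of $A$ requires only arithmetic on polylogarithmically many bits, and $Q_j^{N_0+1}(s)$ can be summed term by term. So polylogarithmic space suffices. □

### 2.2 Replacing a Large Block by Small Ones

To have only polynomially many $s$, we will take $d\approx\sqrt{\log N}$ and polylogarithmic $q$. But then $|\mathcal W|$ is superpolynomial, since $|F|$ must exceed $k$. We therefore replace a block in $\mathbb R^{\mathcal W}$ by a system of small marginals. The difficulty is that consistent marginals with few large entries are not obviously marginals of one vector with few large entries.

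Let $P\subset F$ consist of the polynomials of degree less than $u/2$. Splitting field elements according to $F=P\oplus t^{u/2}P$, we write points of $\mathcal W$ as $w=(w_1,\dots,w_e)\in P^e$, where $e:=2\cdot49^2d$. We number these *cells* so that the $7d$ lower halves of each group in (I) are consecutive and in order, and likewise the upper halves. For $y,z,\beta\in\mathbb F_q$, let

$$\sigma_z(w):=(w_1(z),\dots,w_e(z)),\qquad Z_{y,z,\beta}(w):=\Big(\kappa_y(w),\ \sum_{l=1}^e\beta^lw_l(z)\Big).$$

Splitting is $\mathbb F_q$-linear. By (I) and our numbering, there are therefore explicit maps $\chi_{z,\beta}$ with

$$Z_{y,z,\beta}=\chi_{z,\beta}\circ\operatorname{in}_{\ell,s}\qquad\text{whenever }s_i=(y,\beta). \tag{7}$$

Next, let $\hat C_y$ be the maps of Lemma 1.2 for $D=4$. Choose a nonzero $g_y\in\ker\hat C_y\subseteq F^4$ whose largest degree is minimal. This degree is at most $u/2$, because $4(u/2+1)>2u$. Also, $g_y(z)\ne0$ for all $z\in\mathbb F_q$, since otherwise we could divide by $t-z$. Let $\Gamma$ be the family of vectors $\lambda g_y$, indexed by $(\lambda,y)\in\mathbb F_q^*\times\mathbb F_q$. For $\gamma\in\Gamma^e$, define

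$$p_\gamma(w):=\sum_{l=1}^e\gamma_lw_l\in F^4.$$

All products have degree less than $u$, so

$$p_\gamma(w)(z)=\sum_l\gamma_l(z)\,w_l(z). \tag{8}$$

Given an $\mathbb F_q$-linear map $\varphi:\mathcal W\to\mathcal Q$, we now define the *gadget* for $\varphi$. A *seed* is a tuple $\omega=(\gamma,\gamma',y,z)\in\Gamma^e\times\Gamma^e\times\mathbb F_q^2$. For a map $X$ on $\mathcal W$, put $X^l(w):=X(w_1,\dots,w_l,0,\dots,0)$. Each seed has a list of $5e+1$ *labels*:

* the zero map $w_0:=0$;
* the coordinate maps $w_1,\dots,w_e$;
* the maps $X^l$ for $X\in\{\varphi,p_{\gamma'},\kappa_y,\sigma_z\}$ and $l\in[e]$.

No label depends on $\gamma$. A *type* $(X,Y,l)$ consists of two positions in this list and an index $0\le l\le e$. There are $R:=(5e+1)^2(e+1)$ types. Each pair of a seed and a type gives an $\mathbb F_q$-linear map, the *view*

$$U:=(p_\gamma,X,Y,w_l),$$

and a block of variables $\mu_U\in\mathbb R^{U(\mathcal W)}$. The number of blocks is $T_0\le Rq^{4e+2}$.

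The *consistency equations* require any two blocks $\mu_U,\mu_{U'}$, of arbitrary seeds, to have the same marginal on $\mathcal W/(\ker U+\ker U')$. If they hold, every linear map $Z$ that factors through some view has a well-defined marginal $\mu_Z$. This includes $\varphi$ and all $Z_{y,z,\beta}$. For each $w\in\mathcal W$, the unit vectors at $U(w)$ satisfy these equations.

**Proposition 2.4** *Let $\varepsilon\le1$ be as in* (6)*, and let $k\le\varepsilon|F|$. Every solution of the consistency equations satisfies*

$$\sum_U\|\mu_U\|_{[k]}\le24R\varepsilon\sum_U\|\mu_U\|_1+T_0\max_{y,z,\beta}\|\mu_{Z_{y,z,\beta}}\|_1 .$$

P r o o f. Denote the maximum by $\zeta$. Let $M$ be the mean, over $\omega$, of the total $\ell_1$-norm of the $R$ blocks of $\omega$. We will show that the large entries of $\mu_{p_\gamma}$ come from a short list of points of $\mathcal W$, and that the maps $Z_{y,z,\beta}$ detect these points.

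*Step 1: Links between types.* For a fixed seed, form a graph on the types with two kinds of edges. An *identification* joins two types whose views have the same kernel. Their blocks agree under the bijection $U(w)\mapsto U'(w)$. A *link* joins $(X,Y,l)$, $l\ge1$, to $(X,Y,0)$. The second block is the marginal of the first under the projection $\pi$ that forgets $w_l$.

For fixed $X$, the types $(X,\cdot,\cdot)$ form a connected subgraph. Indeed, $(X,w_l,0)$ is identified with $(X,0,l)$, and $(X,Y^l,l)$ with $(X,Y^{l-1},l)$. Since $(X,Y,l)$ is identified with $(Y,X,l)$, the whole graph is connected.

For each link, fix a right inverse $\iota$ attaining the defect, and call $\mu_U-\iota_*\pi_*\mu_U$ its *error vector*. Let $\Delta(\omega)$ be the sum of the defects of all links. We claim that

$$\mathbb E_\omega\Delta(\omega)\le5\varepsilon M. \tag{9}$$

Consider the link at $(X,Y,l)$, and fix all of $\omega$ except $\gamma_l$. The view has the same kernel as $(p_\gamma-\gamma_lw_l,X,Y,w_l)$. This map, and hence its marginal, does not depend on $\gamma_l$. In these coordinates, $\pi$ becomes

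$$(p,o,o',w_l)\mapsto(p+\gamma_lw_l,\,o,\,o'). \tag{10}$$

These maps are $\varepsilon$-lossless as $\gamma_l=\lambda g_{\hat y}$ ranges over $\Gamma$. To see this, take at most $|F|$ points, weight their first coordinates by multiplicity, and apply Lemma 1.1(a) to $(\hat C_{\hat y})_{\hat y}$. Since $\hat C_{\hat y}(p+\gamma_lw_l)=\hat C_{\hat y}(p)$, the image of a point with $p\in S_{\hat y}$ determines $p$. It then determines $w_l$, because $\gamma_l\ne0$. So (10) is injective on these points, and (9) follows from Lemma 1.1(c).

By (2) and connectivity, every block of $\omega$ satisfies

$$\|\mu_U\|_{[k]}\le\|\mu_{p_\gamma}\|_{[k]}+\Delta(\omega). \tag{11}$$

*Step 2: Decoding large entries.* Let $H_\gamma$ be the set of positions of the $k$ largest entries of $|\mu_{p_\gamma}|$. For $a\in H_\gamma$, define $w(a)\in\mathcal W$ by letting its $l$-th cell maximize $|\mu_{(p_\gamma,w_l)}(a,\cdot)|$. Ties are broken by a fixed rule, so $H_\gamma$ and $w(a)$ depend on the seed only through $\gamma$.

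Fix $\omega$. From each error vector, take the largest absolute entry with first coordinate $a$. Let $\eta(a)$ be the sum of these numbers over all links. Then

$$\sum_{a\in H_\gamma}\eta(a)\le\Delta(\omega).$$

Call $a$ *good* if $|\mu_{p_\gamma}(a)|>2\eta(a)$.

Let $a$ be good, and consider only positions with first coordinate $a$. Follow a simple path from the type $(0,0,0)$, and let $\eta'$ be the contribution to $\eta(a)$ of the links traversed so far. We claim that the current block has one distinguished entry within $\eta'$ of $\mu_{p_\gamma}(a)$, and that all other entries are within $\eta'$ of zero.

This is clear at the start and is preserved by identifications. When a link adds $w_l$, we move the distinguished position by $\iota$. When a link forgets $w_l$, that position lies in the image of $\iota$: otherwise its entry, which exceeds $\eta(a)$ in absolute value, would be an entry of the error vector. So we can move it by $\pi$. In both cases, entries matched by $\iota$ differ by at most the link's contribution, and unmatched entries are bounded by it. This proves the claim.

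Thus, each block of $\omega$ has exactly one position with first coordinate $a$ whose entry exceeds $|\mu_{p_\gamma}(a)|/2$ in absolute value. We call it the *peak*. Every edge lies on some simple path from $(0,0,0)$, so peaks correspond to each other along all edges.

It follows that the $X$-coordinate of the peak is the same for all types $(X,\cdot,\cdot)$ and $(\cdot,X,\cdot)$. Denote it by $\langle X\rangle$. By definition, $\langle w_l\rangle$ is the $l$-th cell of $w(a)$. The identification of $(X^{l-1},w_l,0)$ with $(X^l,w_l,0)$ gives

$$\langle X^l\rangle=\langle X^{l-1}\rangle+X(0,\dots,0,\langle w_l\rangle,0,\dots,0).$$

By induction, $\langle X\rangle=X(w(a))$ for all labels. In particular, the peak of $\mu_{(p_\gamma,p_{\gamma'},\kappa_y)}$ is

$$\big(a,\ p_{\gamma'}(w(a)),\ \kappa_y(w(a))\big), \tag{12}$$

and its entry has absolute value at least $|\mu_{p_\gamma}(a)|-\eta(a)$.

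*Step 3: Exchanging $\gamma$ and $\gamma'$.* Give each point $w$ of $\{w(a):a\in H_\gamma\}$ the weight $\sum_{a:\,w(a)=w}|\mu_{p_\gamma}(a)|$. Lemma 1.1(a) provides a subset $S=S_{\gamma,y}$ on which $\kappa_y$ is injective. The discarded weight $L(\gamma,y)$ has mean at most $\varepsilon M$.

Let $\mathcal T$ be the set of peaks (12) for good $a$ with $w(a)\in S$. The *mass* of a set of positions is the sum of their absolute entries. By Step 2,

$$\|\mu_{p_\gamma}\|_{[k]}\le L(\gamma,y)+2\Delta(\omega)+\operatorname{mass}(\mathcal T). \tag{13}$$

After reordering coordinates, $\mathcal T$ lies in the block of $(p_{\gamma'},\kappa_y,p_\gamma,0)$, which belongs to the seed $\omega':=(\gamma',\gamma,y,z)$. In the graph of $\omega'$, follow a simple path through types $(\kappa_y,\cdot,\cdot)$ to $(\kappa_y,0,0)$, and carry $\mathcal T$ along. When a link adds a cell, apply $\iota$. When it forgets one, discard the positions outside the image of $\iota$ and apply $\pi$.

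Both operations are injective, and $|\mathcal T|\le k$. So each link reduces the mass by at most its defect. The first two coordinates never change. Writing $\mu_Z[w]:=\mu_Z(Z(w))$ and $Z_1:=(\kappa_y,p_{\gamma'})$, we get

$$\operatorname{mass}(\mathcal T)\le\Delta(\omega')+\sum_{w\in S}\big|\mu_{Z_1}[w]\big|. \tag{14}$$

*Step 4: Detecting the list.* Let $Z=(\kappa_y,X)$ and $Z'=(\kappa_y,\psi\circ X)$. Suppose that $\psi$ is a random linear map, independent of $Z$ and $S$, under which any two distinct points collide with probability at most $\varepsilon$. Then

$$\mathbb E_\psi\sum_{w\in S}\big|\mu_Z[w]-\mu_{Z'}[w]\big|\le\varepsilon\|\mu_Z\|_1. \tag{15}$$

Indeed, each difference is, up to sign, the sum of those other entries of $\mu_Z$ with first coordinate $\kappa_y(w)$ that collide with $Z(w)$. These first coordinates are distinct for distinct $w\in S$.

Put $Z_2:=(\kappa_y,p_{\gamma'}(\cdot)(z))$, $Z_3:=(\kappa_y,\sigma_z)$ and $Z_4:=Z_{y,z,\beta}$. As $S$ depends only on $\gamma$ and $y$, we may apply (15) three times:

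* to $(Z_1,Z_2)$ with random $z$, where the collision probability is at most $u/q$;
* to $(Z_3,Z_2)$ with random $\gamma'$, where by (8) it is at most $1/(q-1)$, since each $\gamma'_l(z)$ is a uniform nonzero multiple of a nonzero vector;
* to $(Z_3,Z_4)$ with random $\beta$, where it is at most $e/q$.

All three bounds are at most $\varepsilon$. Since $Z_1$ and $Z_3$ factor through views of $\omega$, both $\|\mu_{Z_1}\|_1$ and $\|\mu_{Z_3}\|_1$ have mean at most $M$. Moreover, $\sum_{w\in S}|\mu_{Z_4}[w]|\le\zeta$. So the sum in (14) has mean at most $3\varepsilon M+\zeta$.

Combining this with (9), (13) and (14) yields $\mathbb E\|\mu_{p_\gamma}\|_{[k]}\le19\varepsilon M+\zeta$. By (9) and (11), the mean of $\|\mu_U\|_{[k]}$ is at most $24\varepsilon M+\zeta$ for each type. Summing over types and seeds completes the proof. □

### 2.3 The Instance of Polynomial Size

P r o o f of Theorem 2.1. Use Variant I with $d:=\lceil\sqrt{\log N}\rceil$ and a prime $h=\Theta(\log^5N)$. Then $j=\mathcal O(\log N/\log\log N)$, so $|\mathcal S^j|=q^{2j}=N^{\mathcal O(1)}$. Also, $R=\mathcal O(\log^{3/2}N)$ and $T_0=N^{o(1)}$. Put

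$$T:=Jq^{2j}T_0+1,\qquad k:=T^{\lceil1/\delta\rceil},\qquad\Lambda:=T^2,$$

and choose $u$ minimal with $|F|\ge kh$. Then $|F|=N^{\mathcal O(1)}$, $u=o(\log N)$ and $k\le\varepsilon|F|$. By (6), $R\varepsilon=o(1)$.

For each $\ell\in[J]$ and $s\in\mathcal S^j$, take a separate gadget for $\varphi=\operatorname{out}_{\ell,s}$, with variables $x_U^{\ell,s}$ and their consistency equations. Let $\ell$ be the level of $(\tau,i)$. For all $y,z,\beta$, let $s'$ be $s$ with $s_i$ replaced by $(y,\beta)$, and impose

$$\Lambda\,x^{\ell,s}_{Z_{y,z,\beta}}=(\chi_{z,\beta}\circ\operatorname{up}_{\ell,s'})_*\,x_\varphi^{\ell-1,s'}. \tag{16}$$

Here, each marginal is expressed through one fixed block and extended by zero outside its index set. For $\ell=1$, the right-hand side is the unit vector at $\chi_{z,\beta}(Q_j^{N_0+1}(s'))$. Finally, add a variable $x_n$. For every $s$, require it to equal the sum of $x^{J,s}_\varphi$ over $\{Q:\operatorname{gate}(Q)=1\}$.

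There are $T-1$ blocks, each with at most $|F|^{\mathcal O(1)}q^{2e}=N^{\mathcal O(1)}$ entries. Hence, $A$ has polynomial dimensions. Its entries lie in $\{0,\pm1,\Lambda\}$, and the input bits affect only the 0/1 vector $b$.

*The sparse solution.* Let $x_U^{\ell,s}$ be $\Lambda^{-\ell}$ times the unit vector at $U(W_\ell(s))$, and let $x_n:=\Lambda^{-J}V(N)$. Since $W_\ell(s)=W_\ell(s')$, equations (16) follow from (5) and (7). So this vector is feasible, and it has at most $T\le k^\delta$ nonzero entries. Its support in the blocks of type $(\varphi,0,0)$ reveals every $Q_0^\tau(s)$, and hence all gate values.

*The nullspace property.* Let $v\in\ker A$. By (16), every gadget has $\|v^{\ell,s}_{Z_{y,z,\beta}}\|_1\le\|v\|_1/\Lambda$. Also, $|v_n|$ is at most the $\ell_1$-norm of each of the $q^{2j}$ gadgets of level $J$. Summing Proposition 2.4 over all gadgets gives

$$\|v\|_{[k]}\le\big(24R\varepsilon+T/\Lambda+q^{-2j}\big)\|v\|_1\le\rho\|v\|_1$$

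for large $N$. Thus, NSP$(k,\rho)$ holds, and the sparse solution is the unique minimizer of (P$_1$).

*The space bound.* Levels, tuples $s$, seeds, types and positions in blocks all have $\mathcal O(\log N)$ bits, so we can loop over them. The elements $h$, $\alpha$ and $g_y$ are found by exhaustive search. Membership in $U(\mathcal W)$ is a rank test. The consistency equations for $U,U'$ can be indexed by the pairs $(o,o')$ in the image $\mathcal I$ of $(U,U')$, and read

$$\sum_{\tilde o:\,(\tilde o,o')\in\mathcal I}x_U(\tilde o)=\sum_{\tilde o:\,(o,\tilde o)\in\mathcal I}x_{U'}(\tilde o).$$

Their coefficients are thus given by rank tests as well.

Represent field elements and field automorphisms by matrices over $\mathbb F_h$. Then all maps above, including (3), are evaluated by a constant number of stages of sums, iterated matrix products, inversions and rank computations. All of these have size $(\log N)^{\mathcal O(1)}$. They belong to NC (see [19] for rank), and therefore need only $(\log\log N)^{\mathcal O(1)}$ space. Finally, $Q_j^{N_0+1}(s)$ is accumulated term by term in $\mathcal O(\log N)$ bits. □

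**Remark 2.5** Under NC reductions, hardness for $k$-sparse solutions persists with few measurements. Specifically, we may require $\operatorname{rank}(A)=m\le k^{1+\delta}$ and $n\ge k^{1/\delta}$.

First replace each variable by $n^c$ equal copies, for a large constant $c$. This multiplies order and sparsity by $n^c$, preserves $\rho$, and leaves at most $k^{1+1/c}$ columns. Then form the direct sum with the adjacency matrix of an explicit lossless expander, with zero right-hand side. By [10], there is one for sets of size $2k$ with $\lceil k^{1/\delta}\rceil$ columns, $k^{1+\delta/2}(\log k)^{\mathcal O(1)}$ rows and any fixed loss $\varepsilon_0$. By [9, Lemma 16], it satisfies NSP$(k,2\varepsilon_0/(1-2\varepsilon_0))$. Finally, remove dependent rows by rank computations.

## 3 Concluding Remarks

Corollary 2.3 answers the question about sparsity from [1] at the level of logspace reductions. A very sparse and provably recoverable solution does not indicate any special structure of the LP, because every LP has such a formulation. For algorithms, it means that polylogarithmically many rounds of matrix products, least-squares solves, sorting and thresholding, on numbers of polynomial length, cannot recover exactly everything that (1) guarantees, unless P = NC. The reduction simulates an LP solver and has a very large exponent, so it offers no faster sequential method for linear programming.

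Two questions remain. Our matrices are not claimed to have the $\ell_2$-RIP, and we do not know whether exact recovery is P-complete under that stronger promise. By the linear convergence in [3], hard instances would need signals whose nonzero entries differ greatly in magnitude. We also do not know whether the binary signals of Theorem 2.2 can be combined with the polynomial size of Theorem 2.1.
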